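# Possible worlds in place of restrictions: the scope of finite swap Kripke semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swap Kripke models evaluate finite non-deterministic tables over serial frames. For deontic *LFI*s with da Costa's axiom **(cl)**, the known models also restrict the valuations. We show that the accessibility relation can do the work of these restrictions, and we determine the scope of the resulting semantics.

If every table may consult the accessible worlds, each system $C^D_n$ is characterized by finite tables with no restriction and no empty entry; nine values suffice for $C^D_1$. The deontic version of a consistent extension of $mbC$ by finitely many propagation schemas has such tables exactly when that extension is uniform. If only the table of $\mathsf O$ consults the accessible worlds, but may have empty entries, the finite refinements of the three-valued structure for $DmbC$ characterize exactly the recursively axiomatizable extensions of $DmbC$. More generally, a finitary structural logic in a finite signature with a binary connective has finite tables, empty entries allowed, exactly when it is recursively enumerable. Finally, for $DmbCcl$ and $DCila$, finitely branching frames never give strong completeness, and without the deontic axiom no finite refinement is adequate over all frames.

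**Keywords:** Deontic logic; paraconsistent logic; nondeterministic semantics; Kripke semantics.

## 1 Introduction

The first paraconsistent deontic system, $C^D_1$, was built by da Costa and Carnielli [11] on the calculus $C_1$. This base resists finite semantics. Avron [2] proved that $C_1$, like other Logics of Formal Inconsistency (*LFI*s) containing

$$\textbf{(cl)}\qquad \neg(\alpha\land\neg\alpha)\to{\circ}\alpha,$$

has no finite characteristic non-deterministic matrix (Nmatrix). The obstacle is that a table cannot tell $\alpha\land\neg\alpha$ from $\alpha\land\neg\beta$ when $\alpha$ and $\beta$ have the same value.

Coniglio and Toledo [9] answered with *restricted* Nmatrices, in which a separate condition discards the unwanted valuations. These yield efficient provers [16]. But the separate condition can carry the whole logic: with arbitrary conditions, every Tarskian logic has a two-valued restricted Nmatrix [9].

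Vaz and Coniglio [20] recently placed a finite swap structure at each world of a serial frame. Their *swap Kripke models* characterize $DmbC$, several of its extensions, and the hierarchy $C^D_n$. The worlds interpret obligation, while restrictions still take care of **(cl)**. They conclude by proposing this combination as a source of more expressive semantics. Two questions arise. Are the restrictions still needed once there are worlds? And which logics have a finite semantics of this kind?

We answer both. The key observation is that accessible worlds can test whether two formulas are identical. If each formula carries a free bit at each world, identical formulas have the same bit at all alternatives, while distinct formulas can always be separated at some alternative.

After fixing the notions in Section 2, we give in Section 3 a nine-valued semantics for $C^D_1$ with no restriction. Section 4 removes any finite set of nonmodal one-variable restrictions, provided that every value is actually used, and it does so without creating empty entries (Theorem 4.9). Section 5 applies this to all $C^D_n$. It also gives an exact criterion for the calculi axiomatized by propagation schemas (Theorem 5.3). In Section 6 one table is allowed to have empty entries, and the logics obtained are exactly the recursively enumerable ones (Theorem 6.3). Section 7 shows that seriality and infinite branching cannot be dispensed with.

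Several ingredients have antecedents. Non-deterministic tables over frames occur in [1, 15], empty entries in [4], and refinements in [3]. Ciabattoni, Lahav, Spendier and Zamansky [7] and Caleiro and Marcelino [5] turn axioms into partial Nmatrices by letting values predict the values of larger formulas. We use this idea too, but their finite tables cannot reach **(cl)**. Avron's infinite Nmatrices [2] recognize $\alpha\land\neg\alpha$ through numerical indices, and our bits spread such an index over the alternatives. Kripke [13] used possible worlds to code binary relations by unary ones. The factorization of one-variable terms is known from the study of flat and one-variable clauses [8, 18]. Lemma 6.2 is a propositional form of finite axiomatizability with additional predicates [10, 12, 19]. What is new, to our knowledge, is the elimination of restrictions by worlds and the characterizations that follow from it.

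## 2 Swap Kripke matrices

Throughout, $\Sigma$ is a finite signature and $For$ is its set of formulas over denumerably many variables. Variables have depth $0$, and constants, if any, have depth $1$. A logic is *recursively enumerable* (r.e.) if its consequences from finite sets of premises form an r.e. set. Frames $(W,R)$ are serial until Section 7. If $wRu$, we call $u$ an *alternative* of $w$.

Recall that $mbC$ adds to positive classical logic the schemas $\alpha\lor\neg\alpha$ and ${\circ}\alpha\to(\alpha\to(\neg\alpha\to\beta))$. Put $\bot_\alpha:=(\alpha\land\neg\alpha)\land{\circ}\alpha$. The *deontic version* $DL$ of an axiomatic extension $L$ of $mbC$ adds necessitation and the schemas

$$(\mathsf O\text{-K})\quad \mathsf O(\alpha\to\beta)\to(\mathsf O\alpha\to\mathsf O\beta),\qquad\qquad (\mathsf O\text{-E})\quad \mathsf O\bot_\alpha\to\bot_\alpha .$$

As in [20], $\Gamma\vdash\varphi$ means that $\varphi$ is a theorem, or that some finite conjunction of members of $\Gamma$ provably implies $\varphi$.

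**Definition 2.1.** A *swap Kripke matrix* (SK-matrix) $\mathcal M$ consists of a finite nonempty set $A$, a set $D\subseteq A$ of designated values and, for each $k$-ary connective $c$, a table

$$\tilde c:A^k\times\wp_+(A^k)\to\wp(A),$$

where $\wp_+$ denotes the nonempty subsets. A *model* of $\mathcal M$ on $(W,R)$ is a family of maps $v_w:For\to A$ such that

$$v_w(c(\bar\alpha))\in\tilde c\big(v_w(\bar\alpha),\{v_u(\bar\alpha):wRu\}\big).\tag{1}$$

We write $\Gamma\vDash_{\mathcal M}\varphi$ if, in every model on every frame, $\varphi$ is designated at each world at which all members of $\Gamma$ are.

A connective is *local* if its table ignores the second argument, and *total* if its table has no empty entry. We call $\mathcal M$ total if all its connectives are.

**Definition 2.2.** A *restriction* is a finite nonempty list $(\theta_1,a_1),\dots,(\theta_m,a_m)$ of formulas paired with values. A model *obeys* it if there are no world $w$ and substitution $\sigma$ with $v_w(\sigma\theta_i)=a_i$ for all $i$. For a set $\mathcal R$ of restrictions, $\vDash_{\mathcal M,\mathcal R}$ is the consequence relation of the models obeying $\mathcal R$.

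**Remark 2.3.** The semantics of [20] fit these definitions. The matrix $\mathcal M_3$ for $DmbC$ has values $T,t,F$, with $D=\{T,t\}$. Its nonmodal connectives are local, and $\tilde{\mathsf O}(a,X)$ is $D$ if $X\subseteq D$ and $\{F\}$ otherwise. In $C^D_n$, a classical value of $\alpha$ must give a classical value to $\mathsf O\alpha$, so $\tilde{\mathsf O}$ depends on both of its arguments.

Once the propagation conditions are written into the tables, each of $DmbCcl$, $DCila$ and $C^D_n$ is characterized in [20, Sections 4–7] by a total SK-matrix and finitely many nonmodal restrictions in one variable. Empty entries also appear there: the *strict* models of [20] are obtained by emptying $\tilde{\mathsf O}(a,X)$ when $X\subseteq D$ and $X\neq\{T_n\}$.

**Remark 2.4.** We shall use the canonical model of [20, Section 2], whose construction applies unchanged to every axiomatic extension of $DmbC$. Its worlds are the saturated sets, and $\Delta R\Theta$ iff $\{\alpha:\mathsf O\alpha\in\Delta\}\subseteq\Theta$. This relation is serial. Membership in a world is classical for $\land,\lor,\to$, and $\mathsf O\alpha\in\Delta$ iff $\alpha$ belongs to all alternatives of $\Delta$. Moreover, $\Gamma\vdash\varphi$ iff every world containing $\Gamma$ contains $\varphi$. Giving $\alpha$ the value $T$, $t$ or $F$ according to which of $\alpha,\neg\alpha$ belong to $\Delta$ yields a model of $\mathcal M_3$.

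**Definition 2.5.** An SK-matrix $\mathcal M'$ *refines* $\mathcal M$ through $h:A'\to A$ if $D'=h^{-1}[D]$ and

$$h[\tilde c'(\bar x,X)]\subseteq\tilde c(h\bar x,h[X])$$

for all $c,\bar x,X$. Then $h$ projects models of $\mathcal M'$ to models of $\mathcal M$.

For a frame $\mathcal F=(W,R)$ and a nonempty set $I$, let $\mathcal F\times I$ be the frame on $W\times I$ in which $(u,j)$ is an alternative of $(w,i)$ iff $wRu$. The refinement *absorbs* $\mathcal R$ if:

* (a) the projection of every model of $\mathcal M'$ obeys $\mathcal R$;
* (b) for every model $v$ of $\mathcal M$ on $\mathcal F$ obeying $\mathcal R$, there is a model $v'$ of $\mathcal M'$ on some $\mathcal F\times I$ with $h\circ v'_{(w,i)}=v_w$ for all $w,i$.

Clearly (a) and (b) imply that $\vDash_{\mathcal M'}$ and $\vDash_{\mathcal M,\mathcal R}$ coincide.

**Lemma 2.6.** For every SK-matrix $\mathcal M$, the relation $\vDash_{\mathcal M}$ is structural, finitary and r.e.

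*Proof.* Composing a model with a substitution gives a model, whence structurality. Take a first-order language with $R$ and a unary predicate "$\alpha$ has value $a$" for each $\alpha$ and $a$. Seriality, uniqueness and existence of values, and the instances of (1) form a recursive set of sentences. Compactness and completeness of first-order logic give the rest. ∎

A *partial model* consists of maps $v_w:S_w\to A$, with $S_w\subseteq For$, subject to the following condition. If $c(\bar\alpha)\in S_w$, then the $\alpha_i$ belong to $S_w$ and to $S_u$ for all alternatives $u$ of $w$, and (1) holds.

**Lemma 2.7.** Let $\mathcal M$ be total.

1. Every partial model extends to a model on the same frame.
2. For finite $\Gamma$, whether $\Gamma\vDash_{\mathcal M}\varphi$ is decidable in polynomial space. If it fails, it fails on a finite frame.

*Proof.* For item 1, choose the missing values at all worlds by induction on depth.

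For item 2 we follow Ladner's method [14]. Let $m$ be the number of subformulas of $\Gamma\cup\{\varphi\}$, let $S_j$ consist of those of depth at most $j$, and let $k$ be the largest arity. Call $f:S_j\to A$ *good* if it is the restriction of some $v_w$ in some model. Every map on $S_0$ is good, on a single reflexive world.

For $j\ge1$, the map $f$ is good iff there are good maps $f_1,\dots,f_l$ on $S_{j-1}$, with $1\le l\le 1+m|A|^k$, such that

$$f(c(\bar\alpha))\in\tilde c\big(f(\bar\alpha),\{f_1(\bar\alpha),\dots,f_l(\bar\alpha)\}\big)\quad\text{for all }c(\bar\alpha)\in S_j.$$

From left to right, select one alternative for each such formula and each tuple of values that its arguments take at the alternatives. From right to left, take the disjoint union of models for the $f_i$, add a root that sees their chosen worlds, and apply item 1. This recursion has depth at most $m$, uses polynomial space, and builds finite frames. ∎

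## 3 The da Costa axiom: nine values and no restriction

Let $\mathcal M$ be the three-valued matrix of [20] for $DmbCcl$, $DCila$ or $C^D_1$. In each case the only restriction is that $\alpha$ and $\alpha\land\neg\alpha$ may not both take the value $t$. Each entry $\tilde\land(t,b)$ is $\{T,t\}$ or $\{F\}$.

**Definition 3.1.** The values of $\mathcal M^9$ are the pairs $(a,g)$, with $a\in\{T,t,F\}$ and a *tag* $g\in\{0,1,2\}$. Designation and the first coordinate follow $\mathcal M$, and tags are arbitrary, except for two rules.

* **(N)** If $\alpha$ has tag $1$, then $\neg\alpha$ has tag $0$.
* **(C)** If $\alpha$ has first coordinate $t$, then $\alpha\land\beta$ can have first coordinate $t$ only if some alternative gives $\alpha$ the tag $1$ and $\beta$ a nonzero tag.

Both rules are part of the tables in the sense of Definition 2.1, and neither empties an entry. So $\mathcal M^9$ is a total refinement of $\mathcal M$.

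**Theorem 3.2 (Soundness and completeness w.r.t. $\mathcal M^9$).** Each of $DmbCcl$, $DCila$ and $C^D_1$ is characterized by the corresponding total matrix $\mathcal M^9$.

*Proof.* We show that $\mathcal M^9$ absorbs the restriction. By (N), no world gives $\alpha$ the tag $1$ and $\neg\alpha$ a nonzero tag. Hence (C) yields (a).

For (b), let $v$ obey the restriction and put $I=\{(\alpha,\beta):\beta\neq\neg\alpha\}$. At the world $(w,(\alpha,\beta))$ give each formula $\gamma$ the first coordinate $v_w(\gamma)$. Its tag is $1$ if $\gamma=\alpha$, is $2$ if $\gamma=\beta\ne\alpha$, and is $0$ otherwise.

Rule (N) holds because $\neg\alpha$ is neither $\alpha$ nor $\beta$. For (C), suppose that $v_w(\gamma)=v_w(\gamma\land\delta)=t$. Then $\delta\neq\neg\gamma$. By seriality there is $u$ with $wRu$, and $(u,(\gamma,\delta))$ is the required alternative. ∎

**Remark 3.3.** If a matrix is total and all its nonmodal connectives are local, its nonmodal fragment is the logic of a finite Nmatrix, by Lemma 2.7. In view of Avron's theorem, one of these two properties must be given up. Sections 3–5 give up locality, and Section 6 gives up totality.

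## 4 Total matrices for one-variable restrictions

### 4.1 Records

We first set up values that remember the top of a formula. *Positions* are finite sequences of argument places, $\varepsilon$ is the empty position, and $\gamma|s$ is the subformula of $\gamma$ at $s$.

**Definition 4.1.** Fix $N\geq 1$ and a finite set $B$. A *label* is a triple consisting of a *symbol* in $\Sigma\cup\{\bullet\}$, a *tag* in $\{0,1\}$ and a *datum* in $B$. A *record* is a partial map from positions of length at most $N$ to labels that is defined at $\varepsilon$.

The *body* $[\bar x]$ of a tuple of records $\bar x=(x_1,\dots,x_k)$ is the partial map $is\mapsto x_i(s)$, for $|s|<N$. We write $\lambda[\bar x]$ for the record obtained by adding the label $\lambda$ at $\varepsilon$. A *record matrix* is an SK-matrix whose values are records, and in which every member of $\tilde c(\bar x,X)$ has the form $\lambda[\bar x]$ with $\lambda$ carrying the symbol $c$.

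**Lemma 4.2.** In a model of a record matrix, if $s$ is a position of $\gamma$ and $|sr|\le N$, then $v_w(\gamma)(sr)=v_w(\gamma|s)(r)$, either side being defined iff the other is. If $|s|\le N$ and $\gamma|s$ is not a variable, the symbol of $v_w(\gamma)$ at $s$ is the main connective of $\gamma|s$.

*Proof.* By induction on $|s|$. ∎

In an arbitrary model, variables may receive any record. For completeness we use records that describe their formulas faithfully.

**Definition 4.3.** Let $\mathcal F$ be a frame and let maps $b_w:For\to B$ be given for its worlds. At the world $(w,\varphi)$ of $\mathcal F\times For$, label each formula $\beta$ with its main connective ($\bullet$ for variables), with tag $1$ iff $\beta=\varphi$, and with datum $b_w(\beta)$. The *faithful record* of $\gamma$ sends each position $s$ of $\gamma$ with $|s|\le N$ to the label of $\gamma|s$.

**Lemma 4.4.** Let $s,s'$ be positions of $\gamma$ of length at most $N$. If, at every alternative of $(w,\varphi)$, the faithful record of $\gamma$ has the same tag at $s$ and at $s'$, then $\gamma|s=\gamma|s'$.

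*Proof.* Choose $u$ with $wRu$, and consider the alternative $(u,\gamma|s)$. ∎

### 4.2 The construction

For the rest of this section, $\mathcal M$ is total and $\Sigma_0$ is a set of local connectives of positive arity. The set $\mathcal R$ is a finite set of restrictions whose formulas are $\Sigma_0$-formulas in the single variable $p$. A *plain valuation* is a map from the $\Sigma_0$-formulas to $A$ that respects the tables and obeys $\mathcal R$. We assume:

> **(H)** Every value of $\mathcal M$ is taken by some plain valuation.

Let $d\ge1$ bound the depths of the formulas in $\mathcal R$. Let $U$ be the finite set of $\Sigma_0$-formulas in $p$ of depth at most $d$. Write $\theta(\beta)$ for the result of substituting $\beta$ for $p$ in $\theta$.

Call $\pi\in U$ *prime* if $\pi\ne p$ and $\pi$ is not of the form $\theta(\xi)$ with $\theta,\xi\in U\setminus\{p\}$. Depths add under substitution. Hence, by induction, every $\theta\in U\setminus\{p\}$ has the form $\theta'(\pi)$, with $\pi$ prime and $\theta'\in U$ of smaller depth than $\theta$.

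The *profile* of $\beta$ under a plain valuation $v$ is the map $\theta\mapsto v(\theta(\beta))$ on $U$. Let $\Omega$ be the finite set of all profiles. For prime $\pi$, write $\omega\to_\pi\omega'$ if $\omega$ and $\omega'$ are the profiles of some $\beta$ and of $\pi(\beta)$ under one plain valuation. The following facts are immediate, the last one by (H).

* **(P1)** For all $\omega$ and $\pi$ there is $\omega'$ with $\omega\to_\pi\omega'$.
* **(P2)** If $\omega\to_\pi\omega'$ and $\theta(\pi)\in U$, then $\omega'(\theta)=\omega(\theta(\pi))$.
* **(P3)** If $\pi=c(\theta_1,\dots,\theta_k)$, then $\omega(\pi)\in\tilde c(\omega(\theta_1),\dots,\omega(\theta_k))$.
* **(P4)** For no restriction $(\theta_i,a_i)_i$ in $\mathcal R$ and no $\omega$ do we have $\omega(\theta_i)=a_i$ for all $i$.
* **(P5)** Every $a\in A$ is $\omega(p)$ for some $\omega\in\Omega$.

Put $N=3d$ and $B=\Omega\times K$. Here $K$ is a finite set of *colours*, larger than the set of positions of length at most $N$. A record is *proper* if its colours at $s$ and $sr$ differ whenever both are defined and $r\neq\varepsilon$. Let $A'$ be the set of proper records. For $x\in A'$ put $h(x)=\omega(p)$, where $\omega$ is the profile of $x$ at $\varepsilon$.

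The *leaves* of $\theta\in U$ are the positions of $p$ in it. Its other positions are *inner*. Since $\Sigma_0$ has no constants, every inner position is a proper prefix of a leaf.

**Definition 4.5.** Let $\theta\in U$ have the $k$-ary main connective $c$. A $k$-tuple $\bar x$ of proper records, with body $b=[\bar x]$, has *shape* $\theta$ if:

1. at each inner position $s\ne\varepsilon$ of $\theta$, the map $b$ is defined and its symbol is the connective of $\theta$ at $s$;
2. $b$ is defined at every leaf $s$ of $\theta$, and the partial map $r\mapsto b(sr)$, for $|r|\le 2d$, is the same for all leaves $s$.

The map in item 2 is the *leaf record*.

In an arbitrary model, different formulas may look alike. A tuple might then seem to call for two incompatible values, and an entry would be empty. The colours prevent this.

**Lemma 4.6.** For each connective $c$, a tuple of proper records has at most one prime shape with main connective $c$.

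*Proof.* Say that two formulas of $U$ are *compatible* if they have the same connective at every position that is inner in both. An induction on formulas gives two facts about compatible $\theta,\eta$:

* (i) each position of $\theta$ is inner in $\eta$ or has a leaf of $\eta$ as a prefix;
* (ii) if no leaf of either formula is inner in the other, then $\theta=\eta$.

Suppose that $\theta\neq\eta$ are both prime shapes of a tuple with body $b$. Let $x$ and $y$ be their respective leaf records. The two formulas are compatible. By (ii) we may assume that some leaf $s_0$ of $\theta$ is inner in $\eta$. So $s_0r$ is a leaf of $\eta$ for some $r$ with $1\le|r|\le d$, and

$$y(r')=b(s_0rr')=x(rr')\qquad\text{whenever }|r'|\le d.\tag{2}$$

We claim that every leaf $s$ of $\theta$ is inner in $\eta$. Otherwise (i) gives $s=s'r'$ with $s'$ a leaf of $\eta$. Then (2) yields

$$x(\varepsilon)=b(s)=y(r')=x(rr').$$

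Since $rr'\ne\varepsilon$, this contradicts properness.

Thus $\eta|s\neq p$ for each leaf $s$ of $\theta$. The connectives of $\eta|s$ are the symbols of $x$ at the corresponding positions, so the formulas $\eta|s$ are pairwise compatible. Also, $x(r_1)=y(\varepsilon)$ for every leaf $r_1$ of any of them. If a leaf $r_1$ of one were inner in another, it would be a proper prefix of a leaf $r_2$ of the latter. Then $x(r_1)=x(r_2)$, again contradicting properness.

By (ii), all the $\eta|s$ equal one formula $\xi\neq p$. Hence $\eta=\theta(\xi)$, and $\eta$ is not prime. ∎

**Definition 4.7.** A pair $(\bar x,X)$ *recognizes* the prime $\pi=c(\theta_1,\dots,\theta_k)$ *over* $\omega$ if:

1. $\bar x$ and all tuples in $X$ have shape $\pi$;
2. $\omega$ is the profile at $\varepsilon$ of the leaf record of $\bar x$;
3. $h(x_i)=\omega(\theta_i)$ for all $i$.

The record matrix $\mathcal M'$ has values $A'$ and designated values $h^{-1}[D]$. The entry $\tilde c'(\bar x,X)$ consists of all proper records $\lambda[\bar x]$ in which $\lambda$ has symbol $c$, any tag, and a profile $\omega'$ such that:

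* $\omega\to_\pi\omega'$, if $(\bar x,X)$ recognizes over $\omega$ a prime $\pi$ with main connective $c$;
* $\omega'(p)\in\tilde c(h\bar x,h[X])$, if it recognizes no such prime.

By Lemma 4.6, this is well defined.

**Lemma 4.8.** $\mathcal M'$ is a total refinement of $\mathcal M$. In any of its models, if $\omega_\beta$ is the profile of $v_w(\beta)$ at $\varepsilon$, then

$$h(v_w(\theta(\beta)))=\omega_\beta(\theta)\qquad\text{for all }\theta\in U\text{ and }\beta\in For.$$

*Proof.* A colour missing from the body is always available. A suitable profile exists by (P1) in the first case of Definition 4.7, and by (P5) and the totality of $\mathcal M$ in the second. So $\mathcal M'$ is total. In the first case, (P2) and (P3) give $\omega'(p)=\omega(\pi)\in\tilde c(h\bar x)$. So $\mathcal M'$ refines $\mathcal M$.

We prove the equation for all $\beta$ by induction on the depth of $\theta$. The case $\theta=p$ is the definition of $h$. Otherwise let $\theta=\theta'(\pi)$, with $\pi=c(\theta_1,\dots,\theta_k)$ prime.

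By Lemma 4.2, at every world $u$ the values of $\theta_1(\beta),\dots,\theta_k(\beta)$ form a tuple of shape $\pi$, whose leaf record is a truncation of $v_u(\beta)$. By the induction hypothesis, $h(v_w(\theta_i(\beta)))=\omega_\beta(\theta_i)$. Hence the pair that determines the value of $\pi(\beta)$ at $w$ recognizes $\pi$ over $\omega_\beta$, and so $\omega_\beta\to_\pi\omega_{\pi(\beta)}$. The induction hypothesis for $\theta'$ and (P2) now give

$$h(v_w(\theta'(\pi(\beta))))=\omega_{\pi(\beta)}(\theta')=\omega_\beta(\theta).\qquad∎$$

**Theorem 4.9 (Elimination of one-variable restrictions).** Let $\mathcal M$ be total. Let $\mathcal R$ be a finite set of restrictions in one variable, built from local connectives of positive arity and satisfying (H). Then some total refinement of $\mathcal M$ absorbs $\mathcal R$.

*Proof.* We take $\mathcal M'$. Condition (a) follows from Lemma 4.8 and (P4).

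For (b), let $v$ be a model of $\mathcal M$ on $\mathcal F$ obeying $\mathcal R$. For $\beta\in For$ and $\theta\in U$ put $\omega_{w,\beta}(\theta)=v_w(\theta(\beta))$. Composing $v_w$ with the substitution that sends every variable to $\beta$ gives a plain valuation. Hence $\omega_{w,\beta}\in\Omega$, and $\omega_{w,\beta}\to_\pi\omega_{w,\pi(\beta)}$ for every prime $\pi$.

By induction on depth, give each formula $\gamma$ a colour $\kappa(\gamma)$ different from all $\kappa(\gamma|s)$ with $1\le|s|\le N$. Let $v'$ assign the faithful records on $\mathcal F\times For$ for the data $(\omega_{w,\beta},\kappa(\beta))$. These records are proper, and $h\circ v'_{(w,\varphi)}=v_w$.

It remains to check (1) for $\gamma=c(\bar\gamma)$ at $(w,\varphi)$. The record of $\gamma$ has the required symbol and body. If no prime with main connective $c$ is recognized, the condition on its profile is (1) for $v$.

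Suppose instead that such a prime $\pi$ is recognized over $\omega$. Then $\gamma$ has the connectives of $\pi$ at the inner positions of $\pi$. At each alternative, the tags at all leaves of $\pi$ agree. By Lemma 4.4, one formula $\beta$ occupies all these positions in $\gamma$. Thus $\gamma=\pi(\beta)$ and $\omega=\omega_{w,\beta}$, and therefore $\omega\to_\pi\omega_{w,\gamma}$, as required. ∎

## 5 Applications to $C^D_n$ and to other deontic *LFI*s

**Corollary 5.1.** For every $n\ge1$, the system $C^D_n$ is characterized by a total SK-matrix. It is decidable in polynomial space, and its non-theorems are refuted on finite frames.

*Proof.* The case $n=1$ follows from Theorem 3.2 and Lemma 2.7. Let $n\geq2$. By Remark 2.3, Theorem 4.9 and Lemma 2.7, it suffices to check (H) for the matrix of [20, Section 7].

Its values are $T_n$, $F_n$ and the inconsistent values $t^n_0,\dots,t^n_{n-1}$. Its restrictions concern the case $v(\alpha)=t^n_k$. If $k=0$, they require $v(\alpha\land\neg\alpha)=T_n$. If $k>0$, they require that $v(\alpha\land\neg\alpha)$ be inconsistent and that $v(\neg(\alpha\land\neg\alpha))=t^n_{k-1}$. The tables permit these choices. So any assignment to the variables extends, by induction on depth, to a plain valuation. ∎

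We now start from axioms instead of restrictions. Let $\Sigma_0$ be a finite signature without constants that contains the connectives of $mbC$, and let $\Sigma=\Sigma_0\cup\{\mathsf O\}$.

**Definition 5.2.** Fix a $k$-ary $c\in\Sigma_0$. A *propagation schema* is a combination, by means of $\land,\lor,\to$, of formulas

$$\theta(p_1),\ \dots,\ \theta(p_k),\ \theta(c(p_1,\dots,p_k)),$$

where $\theta$ ranges over the $\Sigma_0$-formulas in one variable.

A logic is *uniform* (cf. [17]) if the union of two finite consistent sets with no common variable is consistent. Here "consistent" means that not every formula follows.

Every nonmodal schema in one variable is a propagation schema, **(cl)** included. So are the two characteristic schemas of $mbC$, the schemas $({\circ}\alpha\land{\circ}\beta)\to{\circ}(\alpha\#\beta)$, their analogues in $C_n$, and the De Morgan laws.

**Theorem 5.3.** Let $L$ be a consistent extension of $mbC$ by finitely many propagation schemas. Then $DL$ is characterized by a total SK-matrix if and only if $L$ is uniform. This is always the case when each added schema has only one variable.

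*Proof.* A *bivaluation* is a map $b$ from the $\Sigma_0$-formulas onto $\{0,1\}$ that is classical for $\land,\lor,\to$ and gives $1$ to all theorems of $L$. A set is consistent iff some bivaluation satisfies it. Bivaluations give $0$ to every $\bot_\alpha$. Hence they are closed under composition with substitutions, and they treat ${\sim}\alpha:=\alpha\to\bot_\alpha$ as classical negation.

*Suppose that $L$ is uniform.* Let $V$ be a finite set of formulas in $p$ that contains $p$, $\bot_p$, and every $\theta$ used in the added schemas and in the two schemas of $mbC$. The *type* of $\beta$ under $b$ is the map $\theta\mapsto b(\theta(\beta))$ on $V$. Define $\mathcal M$ as follows.

* $A$ is the set of all types, and $D=\{a:a(p)=1\}$.
* For $c\in\Sigma_0$, the entry $\tilde c(a_1,\dots,a_k)$ consists of the types of $c(\beta_1,\dots,\beta_k)$ under the bivaluations in which each $\beta_i$ has type $a_i$, for any formulas $\beta_i$.
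* $\tilde{\mathsf O}(a,X)$ is $D$ if $X\subseteq D$, and $A\setminus D$ otherwise.

A type $a$ is described by the consistent set $\{\theta:a(\theta)=1\}\cup\{{\sim}\theta:a(\theta)=0\}$. Write the descriptions of $a_1,\dots,a_k$ in distinct variables. By uniformity their union is consistent, so $\tilde c(a_1,\dots,a_k)\neq\emptyset$. Both $D$ and $A\setminus D$ are nonempty, so $\mathcal M$ is total.

Let $\mathcal R$ consist of the restrictions $(p,a),(\theta,a')$ with $\theta\in V$ and $a'(p)\neq a(\theta)$. Assigning types under a fixed bivaluation is a plain valuation, so (H) holds. By Theorem 4.9, it suffices to show that $\vDash_{\mathcal M,\mathcal R}$ is $DL$.

In a model obeying $\mathcal R$, the formula $\theta(\beta)$ is designated at $w$ iff $v_w(\beta)(\theta)=1$. In particular, $\bot_\alpha$ is never designated. The connectives $\land,\lor,\to$ act classically on designation. Consider an instance of one of the schemas at $\beta_1,\dots,\beta_k$. By the table of $c$, the values of the $\beta_i$ and of $c(\bar\beta)$ are the types of some $\beta'_i$ and of $c(\bar\beta')$ under one bivaluation. That bivaluation satisfies the instance at $\bar\beta'$, so the instance at $\bar\beta$ is designated. The modal axioms and necessitation hold by the table of $\mathsf O$ and seriality. This proves soundness.

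For completeness, take the canonical model of Remark 2.4. Membership in a world $\Delta$, composed with any substitution, is a bivaluation. So we may put $v_\Delta(\beta)(\theta)=1$ iff $\theta(\beta)\in\Delta$. This gives a model of $\mathcal M$ that obeys $\mathcal R$ and designates exactly the members of each world.

*Suppose that a total $\mathcal M$ characterizes $DL$.* Let $\Gamma_1,\Gamma_2$ be finite $L$-consistent sets with no common variable, and let $q$ be a new variable. Erasing $\mathsf O$ turns theorems of $DL$ into theorems of $L$, so $\Gamma_i\nvdash_{DL}q$. Choose models $v^i$ on $(W_i,R_i)$ with worlds $w_i$ that designate $\Gamma_i$ and not $q$.

On $W_1\times W_2$ let $(x_1,x_2)$ see $(y_1,y_2)$ iff $x_1R_1y_1$ and $x_2R_2y_2$. Evaluate $q$ and the subformulas of $\Gamma_1$ by $v^1$ on the first coordinate. Evaluate the subformulas of $\Gamma_2$ by $v^2$ on the second. The two sets of formulas are disjoint and both frames are serial, so this is a partial model. By Lemma 2.7 it extends to a model, in which $(w_1,w_2)$ refutes $\Gamma_1\cup\Gamma_2\vDash q$. Thus $L$ is uniform.

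*Suppose that each added schema has one variable.* Take the two-valued matrix in which $\land,\lor,\to$ are classical, $\mathsf O$ is necessity, and all other entries are $\{0,1\}$. Forbid the value $1$ for $\bot_p$, and the value $0$ for $p\lor\neg p$ and for the added axioms. The plain valuations are the bivaluations, so (H) holds. The restricted models are sound for $DL$ and include the canonical model. Theorem 4.9 applies again. ∎

By Lemma 2.7, the deontic versions of all these uniform logics are decidable in polynomial space and have finite countermodels for their non-theorems.

## 6 Swap Kripke matrices for recursively enumerable logics

We now keep the locality of the nonmodal connectives and allow empty entries in one table. In this section $\Sigma$ has a binary connective $*$, and $\sharp$ is a chosen connective of positive arity. For deontic logics, $\sharp$ will be $\mathsf O$.

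**Lemma 6.1 (Elimination of arbitrary restrictions).** For every SK-matrix $\mathcal M$ and every finite set $\mathcal R$ of restrictions, some refinement of $\mathcal M$ absorbs $\mathcal R$. In it, each connective other than $\sharp$ remains local if it was local, and total if it was total.

*Proof.* For a restriction $\rho=(\theta_i,a_i)_{i\le m}$, put $\theta_\rho=\theta_1*(\theta_2*(\cdots*\theta_m))$, and let $s_i$ be the displayed position of $\theta_i$. Use all records with $B=A$, where $N\geq1$ bounds the depths of the $\theta_\rho$. Let $h(x)$ be the datum of $x$ at $\varepsilon$.

Call a pair $(x,Y)$, consisting of a record and a set of records, *excluded* if for some $\rho\in\mathcal R$:

1. $x$ is defined at all positions of $\theta_\rho$, and wherever $\theta_\rho$ has a connective, $x$ has it as its symbol;
2. the datum of $x$ at $s_i$ is $a_i$, for all $i$;
3. whenever one variable occupies positions $s$ and $s'$ of $\theta_\rho$, every $y\in Y$ is defined at both and has the same tag there.

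Let $\tilde c'(\bar x,X)$ consist of the records $\lambda[\bar x]$ in which $\lambda$ has symbol $c$, any tag, and a datum in $\tilde c(h\bar x,h[X])$. There is one exception: $\tilde\sharp'(\bar x,X)=\emptyset$ if $(x_1,\{y_1:\bar y\in X\})$ is excluded. With $D'=h^{-1}[D]$, this is a refinement with the stated preservation properties.

For (a), suppose that the projection of a model violates $\rho$ at $w$ through $\sigma$, and put $\gamma=\sigma\theta_\rho$. By Lemma 4.2, the pair $(v_w(\gamma),\{v_u(\gamma):wRu\})$ is excluded. Then $\sharp(\gamma,\dots,\gamma)$ has no value at $w$, a contradiction.

For (b), let $v$ obey $\mathcal R$, and take the faithful records for the data $v_w(\beta)$. They form a model unless some $\gamma$ gives an excluded pair at some $(w,\varphi)$. In that case items 1 and 3, together with Lemma 4.4, show that $\gamma=\sigma\theta_\rho$ for some $\sigma$. Item 2 then says that $v$ violates $\rho$ at $w$, which is impossible. ∎

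In the next lemma, predicate letters are interpreted by relations on $For$. A Horn clause, with formulas as its terms, *holds* if all its substitution instances do.

**Lemma 6.2.** Let $\vdash$ be a structural, finitary and r.e. logic. There is a finite set $\mathcal H$ of Horn clauses in unary predicate letters, one of which is $\mathit{Tr}$, with the following property. A set $\Delta\subseteq For$ is closed under $\vdash$ iff $\mathcal H$ holds in some interpretation with $\mathit{Tr}=\Delta$.

*Proof.* We may use letters of any arity, since $P(\alpha_1,\dots,\alpha_n)$ can be coded as $P(\alpha_1*(\cdots*\alpha_n))$. Fix effective numberings $\varphi_e$ of the formulas and $\Gamma_g$ of the finite lists of formulas. The following relations on numbers are r.e.:

* $\mathit{Var}(e,n)$: $\varphi_e$ is the variable $p_n$.
* $\mathit{App}_c(e,e_1,\dots,e_k)$: $\varphi_e=c(\varphi_{e_1},\dots,\varphi_{e_k})$.
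* $\mathit{Nil}(g)$: $\Gamma_g$ is empty.
* $\mathit{Cons}(g,e,g')$: $\Gamma_g$ is $\varphi_e$ followed by $\Gamma_{g'}$.
* $\mathit{Der}(g,e)$: $\Gamma_g\vdash\varphi_e$.

They are therefore given by the least solution of a finite set of Horn clauses over zero and successor, with auxiliary letters [19]. Indeed, the defining equations of a primitive recursive function are Horn clauses for its graph, and every r.e. relation is a projection of the zero set of such a function.

We transfer these clauses to $For$. Give each letter a new first argument $z$. Replace zero by $z$ and the successor of $x$ by $x*x$. Add the premise $\mathit{Num}(z,x)$ for each original variable $x$ of the clause. Finally, add the clauses $\mathit{Num}(z,z)$ and $\mathit{Num}(z,x)\Rightarrow\mathit{Num}(z,x*x)$.

For a formula $\zeta$, put $0_\zeta=\zeta$ and $(n+1)_\zeta=n_\zeta*n_\zeta$. These numerals are pairwise distinct. By induction on derivations, the least solution with first argument $\zeta$ is the copy of the original one on the numerals $n_\zeta$. We complete $\mathcal H$ with these clauses:

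$$\begin{aligned}
&\Rightarrow \mathit{At}(z,z,x*l,x)\\
\mathit{At}(z,n,l,y)&\Rightarrow \mathit{At}(z,n*n,x*l,y)\\
\mathit{Var}(z,e,n),\ \mathit{At}(z,n,l,y)&\Rightarrow \mathit{Ev}(z,l,e,y)\\
\mathit{App}_c(z,e,\bar e),\ \mathit{Ev}(z,l,e_1,y_1),\dots,\mathit{Ev}(z,l,e_k,y_k)&\Rightarrow \mathit{Ev}(z,l,e,c(\bar y))\\
\mathit{Nil}(z,g)&\Rightarrow \mathit{All}(z,l,g)\\
\mathit{Cons}(z,g,e,g'),\ \mathit{Ev}(z,l,e,y),\ \mathit{Tr}(y),\ \mathit{All}(z,l,g')&\Rightarrow \mathit{All}(z,l,g)\\
\mathit{Der}(z,g,e),\ \mathit{All}(z,l,g),\ \mathit{Ev}(z,l,e,y)&\Rightarrow \mathit{Tr}(y).
\end{aligned}$$

Every formula $\mu$ is uniquely of the form $\alpha_0*(\cdots*(\alpha_{m-1}*\xi))$, with $m\ge0$ and $\xi$ not headed by $*$. It codes the partial substitution $\sigma_\mu:p_n\mapsto\alpha_n$, for $n<m$.

Fix $\mathit{Tr}=\Delta$, and interpret the other letters by the least solution of all clauses but the last. By induction, the tuples in the three new relations are exactly:

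* $\mathit{At}(\zeta,n_\zeta,\mu,\sigma_\mu p_n)$, where $\sigma_\mu$ is defined on $p_n$;
* $\mathit{Ev}(\zeta,\mu,e_\zeta,\sigma_\mu\varphi_e)$, where $\sigma_\mu$ is defined on the variables of $\varphi_e$;
* $\mathit{All}(\zeta,\mu,g_\zeta)$, where $\sigma_\mu$ is defined on the variables of $\Gamma_g$ and $\sigma_\mu\Gamma_g\subseteq\Delta$.

On finitely many variables, every substitution agrees with some $\sigma_\mu$. So the last clause holds here iff $\Delta$ is closed under all substitution instances of finite consequences. By structurality and finitariness, this means that $\Delta$ is closed under $\vdash$.

Finally, every interpretation of $\mathcal H$ with $\mathit{Tr}=\Delta$ contains this least one. So if the last clause holds in the former, it holds in the latter. ∎

**Theorem 6.3 (The scope of finite swap Kripke semantics).** Let $\mathcal M$ be an SK-matrix over a finite signature with a binary connective. For a logic $\vdash$, the following are equivalent:

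1. $\vdash$ is characterized by a refinement of $\mathcal M$.
2. $\vdash$ is structural, finitary and r.e., and it is the consequence relation of some class of models of $\mathcal M$.

In item 1 the refinement can be chosen so that every connective other than $\sharp$ keeps its locality and its totality.

*Proof.* Item 1 implies item 2 by Lemma 2.6, taking the class of projected models.

Assume item 2, with the class $\mathcal K$, and take $\mathcal H$ from Lemma 6.2. Let $\mathcal M_1$ have as values the pairs $(a,S)$, where $a\in A$ and $S$ is a set of predicate letters of $\mathcal H$ other than $\mathit{Tr}$. Designation and the first coordinate follow $\mathcal M$, and the second coordinate is free.

Say that $(a,S)$ satisfies $\mathit{Tr}$ if $a\in D$, and satisfies another letter $P$ if $P\in S$. Each clause of $\mathcal H$ then amounts to finitely many restrictions, which forbid the values that satisfy its premises and not its conclusion. Let $\mathcal R$ collect them.

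By Lemma 6.2, at each world of a model obeying $\mathcal R$, the designated formulas are closed under $\vdash$. This gives soundness. Conversely, at each world of a model in $\mathcal K$, the designated formulas are closed under $\vdash$. By Lemma 6.2, we can add second coordinates, world by world, so that $\mathcal R$ is obeyed. This gives completeness. Thus $\vdash$ is $\vDash_{\mathcal M_1,\mathcal R}$, and Lemma 6.1 finishes the proof. ∎

**Corollary 6.4.**

1. A logic over a finite signature with a binary connective is characterized by an SK-matrix iff it is structural, finitary and r.e.
2. The logics characterized by refinements of $\mathcal M_3$ are exactly the extensions of $DmbC$ by r.e. sets of axiom schemas. For each of them, all nonmodal connectives can be given ordinary Nmatrix tables.
3. Every r.e. normal extension of Standard Deontic Logic is characterized by an SK-matrix whose Boolean connectives have ordinary Nmatrix tables. These connectives act classically on designation, and $\mathsf O\alpha$ is designated iff $\alpha$ is designated at all alternatives.

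*Proof.* For item 1, let $\mathcal M$ be two-valued, with $D=\{1\}$ and all entries $\{0,1\}$. Use the one-world models given by the sets closed under $\vdash$. The converse is Lemma 2.6.

For item 2, apply Theorem 6.3 with $\sharp=\mathsf O$ to the canonical model of Remark 2.4. Conversely, the formulas valid in a refinement of $\mathcal M_3$ form an r.e. set that contains $DmbC$ and is closed under substitution, Modus Ponens and necessitation. They determine the consequence relation, since it is finitary and $\land,\to$ act classically on designation.

For item 3, use the classical two-valued matrix and the usual canonical model. ∎

**Remark 6.5.** Item 3 covers the finitely axiomatizable extensions of $S4$ that are Kripke incomplete, as well as those that are undecidable (see [6]). By Lemma 2.7, the undecidable ones really need empty entries.

It also follows that Theorem 4.9 fails for restrictions in several variables. Take an undecidable r.e. logic without constants, and form $\mathcal M_1$ and $\mathcal R$ as in the proof of item 1. Every entry of $\mathcal M_1$ is the whole set of values. After deleting the values that no plain valuation takes, we have a total, local matrix satisfying (H). Its restricted consequence relation is undecidable.

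## 7 The role of the deontic axiom

Our constructions used seriality to find an alternative, and they multiplied that alternative into infinitely many copies. We show that both features are needed. In this section frames need not be serial, and tables are also defined for $X=\emptyset$. In $\mathcal M_3$ we put $\tilde{\mathsf O}(a,\emptyset)=D$.

For distinct variables $q,p,p_0,p_1,\dots$, let

$$\Gamma_\infty=\{p_i,\ \neg p_i,\ \neg(p_i\land\neg p_j)\ :\ i<j\}.$$

**Theorem 7.1.** Let $\mathcal M$ be an SK-matrix, total or not. Let $\mathcal F$ be a frame in which each world has finitely many alternatives, possibly none. If $p,\neg p,\neg(p\land\neg p)\vDash q$ holds in all models of $\mathcal M$ on $\mathcal F$, then so does $\Gamma_\infty\vDash q$.

*Proof.* Suppose that a model $v$ on $\mathcal F$ designates $\Gamma_\infty$ and not $q$ at $w_0$. Let $\|\alpha\|$ be the map $w\mapsto v_w(\alpha)$, regarded as a point of the compact space $A^W$. Let $Z$ be the closure of the set of all $\|\alpha\|$.

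For a $k$-ary connective $c$, let $G_c$ be the set of tuples $(\bar f,f)\in Z^{k+1}$ such that

$$f(w)\in\tilde c\big(\bar f(w),\{\bar f(u):wRu\}\big)\quad\text{for all }w.$$

Each of these conditions involves finitely many worlds, so $G_c$ is compact. Its projection to $Z^k$ is therefore closed. That projection contains all tuples $(\|\alpha_1\|,\dots,\|\alpha_k\|)$, so it is the whole of $Z^k$. Consequently, any assignment of members of $Z$ to a set closed under subformulas, if it respects the relations $G_c$, extends to a model on $\mathcal F$.

Taking limits along a nonprincipal ultrafilter on the natural numbers, put

$$f=\lim_i\|p_i\|,\qquad g=\lim_j\|\neg p_j\|,$$

$$e=\lim_i\lim_j\|p_i\land\neg p_j\|,\qquad e'=\lim_i\lim_j\|\neg(p_i\land\neg p_j)\|.$$

Since the $G_c$ are closed, $(f,g)$ and $(e,e')$ belong to $G_\neg$, and $(f,g,e)$ belongs to $G_\land$. So some model on $\mathcal F$ assigns $f,g,e,e',\|q\|$ to $p$, $\neg p$, $p\land\neg p$, $\neg(p\land\neg p)$, $q$, respectively. At $w_0$ it designates $p$, $\neg p$ and $\neg(p\land\neg p)$, but not $q$. ∎

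**Corollary 7.2.**

1. None of $DmbCcl$, $DCila$ and $C^D_1$ is sound and strongly complete for an SK-matrix over a class of finitely branching frames.
2. If $(\mathsf O\text{-E})$ is dropped from $DmbCcl$ or $DCila$, the resulting logic is not characterized over all frames by any refinement of $\mathcal M_3$.

*Proof.* All these logics derive $q$ from $p,\neg p,\neg(p\land\neg p)$.

Evaluate the three-valued matrix of the logic at a single world. Give every $p_i$ the value $t$ and the other variables the value $F$. Give a compound formula the value $t$ whenever the table permits it and the formula is not of the form $\alpha\land\neg\alpha$. Otherwise choose a permitted value in $\{T,F\}$, which always exists. This valuation obeys the restriction of Section 3, and it designates $\Gamma_\infty$ and not $q$.

If the world is reflexive, this shows that $\Gamma_\infty\nvdash q$. Item 1 then follows from Theorem 7.1.

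If the world has no alternative, every $\mathsf O\alpha$ is designated. The logics of item 2 are sound for this model, so in them $\Gamma_\infty\cup\{\mathsf O\bot_p\}\nvdash q$. A characteristic refinement of $\mathcal M_3$ would have a world that designates these premises and not $q$. Since $\bot_p$ is never designated, that world has no alternative. By itself it is then a model on a one-point frame, contradicting Theorem 7.1. ∎

Item 1 is compatible with Lemma 2.7 because $\Gamma_\infty$ is infinite. On a one-point frame, Theorem 7.1 is the obstruction behind Avron's theorem [2].

## 8 Concluding Remarks

In swap Kripke semantics, the accessibility relation can replace the restrictions on valuations. For the hierarchy $C^D_n$, and for the deontic versions of uniform extensions of $mbC$ by finitely many propagation schemas, this can be done with no empty entry, so that every partial model extends. With empty entries in the table of $\mathsf O$ alone, the method reaches exactly the recursively axiomatizable extensions of $DmbC$. Corollary 7.2 shows that the deontic axiom is essential to these results, since a world without alternatives has only a finite table at its disposal.

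The general constructions produce very large sets of values, whose extra coordinates serve only as bookkeeping. The nine-valued matrix shows that particular systems admit much smaller ones, and we do not know the least number of values for $C^D_n$. Nor do we have a description of all the logics with a total SK-matrix: Theorem 5.3 settles that question only for propagation schemas.
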